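# On Contraction and Koopman Linearization: A Short Proof by a Single Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Manchester stated that a $C^2$ autonomous system which is contracting in a compact set admits a $C^1$ immersion into a finite-dimensional stable linear system. Their construction can fail to be differentiable at the equilibrium. The known complete route to the statement passes through Hartman's $C^1$ linearization theorem for sinks. We give a short self-contained proof, including the linearization. It consists of two elementary estimates and one Picard iteration, in which the modes of the linearized system are switched on from slow to fast. No nonresonance or diagonalizability is assumed. If the set is connected and forward invariant, the immersion is a change of coordinates.

## I. Introduction

Contraction analysis [1] certifies stability through a metric in which infinitesimal displacements shrink. The Koopman approach [2] looks for observables that obey a stable linear equation. The main result of Yi and Manchester [3] is that these certificates are equivalent. Obtaining a metric from observables is a short computation [3, Thm. 1]. The substantial part is the converse [3, Thm. 2], which is the subject of this paper.

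The difficulty in the converse is differentiability at the equilibrium. The proof in [3] uses the integral formula of the Kazantzis–Kravaris–Luenberger (KKL) observer [4], [5]. That integral need not be differentiable there, even for a planar quadratic system (Section VI-A). The theorem nevertheless holds, because a $C^2$ sink has a local $C^1$ linearization by Hartman's theorem [6], and Lan and Mezić [7] extend such a linearization to the basin of attraction.

On that route, nearly all the work is inside Hartman's theorem. His proof and its refinements [8]–[10] treat one spectral block at a time, using invariant manifolds and successive nonlinear changes of coordinates whose regularity must be tracked. Chicone and Swanson [11] give a proof for vector fields using fiber contraction, and Abbaci [12] generalizes the theorem and simplifies its proof. Smoother conjugacies are available under nonresonance conditions [13], and convergent logarithmic expansions for analytic systems with semisimple linear part [14].

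This paper contributes the following.

1. It proves [3, Thm. 2] for $C^2$ vector fields by one explicit iteration. No linearization theorem, invariant manifold or intermediate change of coordinates is used.
2. It shows that, on compact forward invariant sets, both directions hold for $C^1$ observables, provided metrics need only be continuous and $C^1$ along trajectories.
3. It gives a one-formula proof of the time-varying converse [3, Thm. 4] on compact sets.

Several ingredients are borrowed. Solving for the inverse of the linearizing map is the viewpoint of the parameterization method [15], and the Green's function below is that of Lyapunov and Perron. The closest precedent known to us for the iteration is due to Calder and Siegel [16]. To compute asymptotics near a planar sink, they use a first group of iterates that ignores the fast coordinate. Here that idea is carried out in any dimension, in a norm that yields $C^1$ convergence to a conjugacy.

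*Notation.* We write $|\cdot|$ for the Euclidean and induced norms, $B$ for the open unit ball, and $Du$ for the Jacobian with respect to the state. A symmetric matrix function is *uniformly bounded* if it lies between two positive multiples of $I$.

Section II fixes the definitions, and Section III contains the whole proof of the main theorem. Section IV treats time-varying systems. Sections V–VII contain discussion, examples and conclusions.

## II. Preliminaries

As in [3], we consider a forward complete system

$$\dot x=f(x),\qquad x\in\mathbb R^n,\quad f\in C^2, \tag{1}$$

with flow $X(x,t)$ and Jacobian $F=Df$. The set $\mathcal K$ is the closure of a nonempty open set, and is either compact or all of $\mathbb R^n$.

### A. Contraction Analysis

**Definition 1** (*contraction*). The system (1) is contracting in $\mathcal K$ if $\mathcal K$ is forward invariant and carries a continuous, uniformly bounded metric $M(x)$, which is $C^1$ along trajectories and satisfies

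$$\dot M+F^\top M+MF\preceq-\rho M,\qquad \rho>0. \tag{2}$$

Forward invariance is the convention under which [3, Thm. 2] is argued. The Appendix shows that the conclusion also holds on compact sets without it.

Integrating (2) along the variational equation gives a constant $k$ such that

$$|DX(x,t)|\le ke^{-\rho t/2},\qquad x\in\mathcal K,\ t\ge0. \tag{3}$$

### B. Koopman Mappings

**Definition 2** (*Koopman mapping*). A Koopman mapping on $\mathcal K$ is a $C^1$ map $\phi$ from a neighborhood of $\mathcal K$ to $\mathbb R^N$, with $N$ finite, that satisfies the following conditions of [3] on $\mathcal K$.

- **C1** (*immersion*) The matrix $\Phi:=D\phi$ has rank $n$.
- **C2** (*stability*) $D\phi(x)f(x)=A\phi(x)$ for some Hurwitz matrix $A$.

## III. Main Results for Autonomous Systems

### A. Koopman Implies Contraction

We first recall the easy direction. The metric and the computation are those of [3, Thm. 1]. Differentiating the flow identity, rather than **C2**, removes the need for second derivatives of $\phi$.

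**Theorem 1.** If $\mathcal K$ is forward invariant and has a Koopman mapping with $\Phi^\top\Phi$ uniformly bounded, then (1) is contracting in $\mathcal K$.

*Proof.* By **C2**, $\phi(X(x,t))=e^{At}\phi(x)$. Hence $\Phi(X(x,t))DX(x,t)=e^{At}\Phi(x)$ in the interior of $\mathcal K$, and on $\mathcal K$ by continuity. Since $DX$ is invertible, $\Phi$ is $C^1$ along trajectories, with $\dot\Phi+\Phi F=A\Phi$. Let $A^\top P+PA=-I$ and $M=\Phi^\top P\Phi$. Then

$$\dot M+F^\top M+MF=-\Phi^\top\Phi\preceq-M/\lambda_{\max}(P).\qquad\blacksquare$$

### B. A Local Converse Result

In this subsection $f(0)=0$ and $A:=F(0)$ is Hurwitz. We prove Hartman's theorem in the following form.

**Proposition 1.** There are $\delta>0$ and a $C^1$ map $\psi$, defined near the origin, such that

$$\psi(0)=0,\qquad D\psi(0)=\delta I,\qquad D\psi(z)Az=f(\psi(z)).$$

Put $h(x):=f(x)-Ax$ and $\mathcal Lu(z):=Du(z)Az-Au(z)$. The equation to be solved is then

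$$\mathcal L\psi=h\circ\psi .$$

We have $h(0)=0$ and $Dh(0)=0$. Let $L$ be a Lipschitz constant of $Dh$ on the closed unit ball.

Let $\mathcal O$ be the space of $C^1$ maps $u:\mathbb R^n\to\mathbb R^n$ with $u(0)=0$. We measure these maps by their decay along the *linear* flow. For $b\ge0$, set

$$u^t(z):=u(e^{At}z),\qquad \|u\|_b:=\sup_{t\ge0,\ z\in B}e^{bt}\,|D(u^t)(z)|\in[0,\infty].$$

This quantity is nondecreasing in $b$. Since $u^t(0)=0$, it also controls values:

$$|u^t(z)|,\ |Du^t(z)|\le\|u\|_b\,e^{-bt},\qquad z\in B,\ t\ge0. \tag{4}$$

The first estimate says that the nonlinearity improves the decay rate of a difference.

**Lemma 1.** Let $\gamma>0$ and $v,w\in\mathcal O$, with $\|v\|_\gamma,\|w\|_\gamma\le R\le1$. Then

$$\|h\circ v-h\circ w\|_{b+\gamma}\le 2LR\,\|v-w\|_b .$$

*Proof.* We have

$$D(h\circ v^t-h\circ w^t)=Dh(v^t)\,(Dv^t-Dw^t)+\big(Dh(v^t)-Dh(w^t)\big)\,Dw^t .$$

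By (4), each of the two terms is at most $LR\|v-w\|_b\,e^{-(b+\gamma)t}$ on $B$. $\blacksquare$

The second estimate inverts $\mathcal L$. Let $b>0$ be such that no eigenvalue of $A$ has real part $-b$. Let $\Pi$ be the spectral projection onto the *slow modes*, that is, the generalized eigenspaces with $\operatorname{Re}\lambda>-b$. The associated Green's function is

$$G(t):=\begin{cases}e^{At}(I-\Pi),&t\ge0,\\ -e^{At}\Pi,&t<0.\end{cases}$$

By the choice of $\Pi$, the function $e^{bt}|G(t)|$ decays exponentially as $t\to\pm\infty$. In particular, it is bounded and integrable.

**Lemma 2.** There are a constant $C$ and a neighborhood $V\subset B$ of the origin with the following property. If $r\in\mathcal O$ satisfies

$$r=r\circ\Pi,\qquad Dr(0)=0,\qquad\|r\|_b<\infty, \tag{5}$$

then there is $Sr\in\mathcal O$, also satisfying (5), with $\|Sr\|_b\le C\|r\|_b$ and $\mathcal L(Sr)=r$ on $V$.

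*Proof.* Fix a smooth function $\chi$ with compact support in $B$ and equal to $1$ near the origin. Put $V:=\{z\in B:\chi(\Pi z)=1\}$ and

$$g:=(\chi\circ\Pi)\,r=(\chi r)\circ\Pi .$$

There is a constant $C_1$, independent of $r$, such that

$$|g^t(z)|,\ |Dg^t(z)|\le C_1\|r\|_b\,e^{-bt}\qquad\text{for } z\in B\text{ and all }t\in\mathbb R. \tag{6}$$

For $t\ge0$, this follows from the first expression for $g$, the product rule and (4), because $e^{At}$ is bounded. For $t<0$, use the second expression, which gives $g^t=(\chi r)\circ(e^{At}\Pi)$. By (4) at $t=0$, the derivative of $\chi r$ is bounded on $\mathbb R^n$ by a multiple of $\|r\|_b$. Also, $|e^{At}\Pi|=|G(t)|$ is bounded by a multiple of $e^{-bt}$. This proves (6).

Define $u=Sr$ by $u(z):=\int_{\mathbb R}G(-s)g^s(z)\,ds$, so that

$$u^t(z)=\int_{\mathbb R}G(t-s)\,g^s(z)\,ds. \tag{7}$$

By (6), for each real $t$ this integral and its $z$-derivative converge uniformly on $B$, and

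$$|Du^t(z)|\le C\|r\|_b\,e^{-bt},\qquad C:=C_1\int_{\mathbb R}e^{b\tau}|G(\tau)|\,d\tau .$$

The open sets $e^{At}B$, $t\in\mathbb R$, cover $\mathbb R^n$. Thus $u\in\mathcal O$ and $\|u\|_b\le C\|r\|_b$. The map $u$ inherits $u=u\circ\Pi$ and $Du(0)=0$ from $g$.

Finally, $\dot G=AG$ away from $0$, and $G$ jumps by $I$ at $0$. So (7) gives $\partial_tu^t=Au^t+g^t$. At $t=0$ this reads $\mathcal Lu=g$, and $g=r$ on $V$. $\blacksquare$

*Proof of Proposition 1.* Choose $\gamma>0$ and an integer $m$ so that the real parts of the eigenvalues of $A$ lie in $(-m\gamma,-\gamma)$ and none is an integer multiple of $\gamma$. Put

$$b_j:=\gamma\min\{j,m\},\qquad j\ge0 .$$

For $j\ge1$, let $\Pi_j$ and $S_j$ be the projection and the solution operator for $b=b_j$. Then $\Pi_1=0$, $\Pi_j\Pi_{j+1}=\Pi_j$, and $\Pi_j=I$ for $j\ge m$. Only finitely many rates occur, so one $C$ and one $V$ serve in Lemma 2 for all $j$.

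The numbers $c_j:=\|\Pi_{j+1}-\Pi_j\|_{b_j}$ are finite, because $\Pi_{j+1}-\Pi_j=(I-\Pi_j)\Pi_{j+1}$. They vanish for $j\ge m$. Take $\delta>0$ so small that $R:=2\delta\sum_{j\ge1}c_j$ satisfies $R\le1$ and $4CLR\le1$.

Starting from $\psi_0=\psi_1=0$, define for $j\ge1$

$$\boxed{\ \psi_{j+1}=\psi_j+\delta(\Pi_{j+1}-\Pi_j)+S_j\big(h\circ\psi_j-h\circ\psi_{j-1}\big).\ } \tag{8}$$

Write $d_j:=\|\psi_{j+1}-\psi_j\|_{b_j}$, so that $d_0=0$. We show by induction that $\psi_j\in\mathcal O$ is well defined and that

$$\psi_j=\psi_j\circ\Pi_j,\qquad D\psi_j(0)=\delta\Pi_j,\qquad \mathcal L\psi_j=h\circ\psi_{j-1}\ \text{ on }V,\qquad \sum_{i<j}d_i\le R. \tag{9}$$

This is clear for $j=1$. Suppose it holds up to $j$, and put $r_j:=h\circ\psi_j-h\circ\psi_{j-1}$. Then $r_j=r_j\circ\Pi_j$ and $Dr_j(0)=0$. The last part of (9) gives $\|\psi_j\|_\gamma,\|\psi_{j-1}\|_\gamma\le R$. Since $b_j\le b_{j-1}+\gamma$, Lemma 1 yields

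$$\|r_j\|_{b_j}\le2LR\,d_{j-1}.$$

Lemma 2 therefore applies, and $\psi_{j+1}$ is well defined. The three identities in (9) pass to $j+1$ by (8). For the third, note that $\mathcal L$ annihilates every linear map commuting with $A$. Moreover,

$$d_j\le\delta c_j+2CLR\,d_{j-1}\le\delta c_j+\tfrac12d_{j-1}.$$

Summing this inequality over the indices $1,\dots,j$ gives $\sum_{i\le j}d_i\le R/2+R/2$. The induction is complete.

Since $\sum_jd_j<\infty$, (4) at $t=0$ shows that $\psi_j$ and $D\psi_j$ converge uniformly on $B$. The limit $\psi$ is $C^1$ and vanishes at the origin. By (9), $D\psi(0)=\delta I$ and $\mathcal L\psi=h\circ\psi$ on $V$. $\blacksquare$

### C. Contraction Implies Koopman

We can now prove the main theorem.

**Theorem 2** (cf. [3, Thm. 2]). If (1) is contracting in $\mathcal K$, then it has a $C^1$ Koopman mapping on $\mathcal K$ with $N$ finite. If $\mathcal K$ is also connected, it contains exactly one equilibrium $x_\star$. In that case one can take $N=n$ and $A=F(x_\star)$, with $\phi$ a $C^1$ diffeomorphism onto its image and $\Phi(x_\star)=I$.

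*Proof.* *Step 1: equilibria.* We use the velocity argument of [1]. For $x\in\mathcal K$, the velocity $f(X(x,t))=DX(x,t)f(x)$ decays exponentially by (3). So the trajectory converges to an equilibrium $x_\star\in\mathcal K$. By (3) again, $e^{F(x_\star)t}=DX(x_\star,t)\to0$. Thus $A=F(x_\star)$ is Hurwitz, and the basin of attraction $\Omega$ of $x_\star$ is open.

*Step 2: one basin.* Translate $x_\star$ to the origin and take $\psi$ from Proposition 1. By the inverse function theorem, $\phi^0:=\delta\psi^{-1}$ is a $C^1$ diffeomorphism on a small forward invariant open ellipsoid $U$ about the origin. It satisfies $D\phi^0(0)=I$ and $D\phi^0f=A\phi^0$, so $\phi^0(X(x,t))=e^{At}\phi^0(x)$ on $U$. Following [7], define on $\Omega$

$$\phi(x):=e^{-At}\phi^0(X(x,t))\qquad\text{for any }t\ge0\text{ with }X(x,t)\in U. \tag{10}$$

The value does not depend on $t$. A single $t$ serves near any given point, so $\phi$ is $C^1$ with invertible Jacobian. A single $t$ also serves for any two points, so $\phi$ is injective. Finally, $\phi(X(x,s))=e^{As}\phi(x)$, which gives **C2**.

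*Step 3: the whole set.* The basins from Step 1 are open and disjoint, and they cover $\mathcal K$. If $\mathcal K$ is connected, there is only one, and we are done. Otherwise $\mathcal K$ is compact, so there are finitely many. Extend the mapping of each basin by zero to the other basins, and stack these mappings. The result satisfies **C1**, and satisfies **C2** with a block diagonal matrix. $\blacksquare$

**Remark 1.** On a compact set, **C1** makes $\Phi^\top\Phi$ uniformly bounded. So, for compact forward invariant $\mathcal K$, contraction in the sense of Definition 1 is equivalent to the existence of a $C^1$ Koopman mapping. For this class of metrics, the mismatch between $C^1$ and $C^2$ observables noted in [3, Remark 8] disappears.

## IV. Extension to Time-Varying Systems

For $\dot x=f(x,t)$, the converse in [3, Thm. 4] asks for a map $\phi(x,t)$, of rank $n$ in $x$, that transforms the dynamics on a compact set into a uniformly exponentially stable linear system. This conclusion does not need contraction.

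**Proposition 2.** Let $f(x,t)$ be $C^2$ and let $\mathcal K$ be compact. There is a $C^1$ map $\phi:\mathbb R^n\times[0,\infty)\to\mathbb R^n$, with $D\phi$ invertible everywhere, such that $\partial_t\phi+D\phi\,f=-\phi$ for $x\in\mathcal K$.

*Proof.* Multiply $f$ by a smooth compactly supported function of $x$ equal to $1$ near $\mathcal K$. Let $\breve X(s;x,t)$ be the solution of the modified system that passes through $x$ at time $t$. The map $\breve X(0;x,t)$ is a diffeomorphism in $x$ and is constant along solutions. Take $\phi(x,t)=e^{-t}\breve X(0;x,t)$. $\blacksquare$

**Remark 2.** Neither this proposition nor [3, Thm. 4] asserts bounds on $\Phi^\top\Phi$ that are uniform in time.

## V. Discussions

### A. Relation to KKL Observers

The part of (7) with $s<t$ is a KKL integral over the past. It is $C^1$ when the mode being solved for is faster than every variable on which the forcing depends. The part with $s>t$ integrates over the future, and is $C^1$ when the forcing and its derivative decay faster than that mode.

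For the full nonlinearity $h$, both conditions may fail. The iteration splits the forcing into increments $r_j$ that depend only on modes slower than $b_j$, yet decay at rate $b_j$. For each increment and each mode, one of the two conditions therefore holds.

### B. Relation to Proofs of Hartman's Theorem

In the block-by-block proofs, each change of coordinates lowers the regularity of the system. The induction must then record which partial derivatives remain Lipschitz or Hölder in which variables.

In (8) the vector field never changes, so one Lipschitz constant suffices throughout. The iterates are $C^1$ and converge in $C^1$, so no separate smoothness argument is needed. Resonances and Jordan blocks need no separate treatment either. On the other hand, several of the earlier works obtain Hölder continuity of the derivative or cover Banach spaces. Theorem 2 requires neither, and we do not claim them.

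## VI. Examples

In both examples $A=\operatorname{diag}(-1,-2)$. We take $\gamma=0.9$ and $m=3$, so that $\Pi_2=\operatorname{diag}(1,0)$.

### A. A Nondifferentiable KKL Integral

Consider $\dot x_1=-x_1+x_2^2$, $\dot x_2=-2x_2$. On the closed unit disc, $x^\top f\le-|x|^2$ and $F+F^\top\prec0$. The system is therefore contracting there with $M=I$.

The mapping proposed in [3] is $x+T(x)$, where

$$T(x)=-\int_0^\infty e^{As}\,h(\breve X(x,-s))\,ds$$

and $\breve X$ is the flow after a cutoff outside the disc. For small $\varepsilon>0$, the backward trajectory from $(0,\varepsilon)$ is $\big(\varepsilon^2(e^s-e^{4s})/3,\ \varepsilon e^{2s}\big)$, at least until $\varepsilon e^{2s}=1/2$. The integrand of $T_1$ has constant sign, so

$$|T_1(0,\varepsilon)|\ge\frac{\varepsilon^2}{3}\Big((2\varepsilon)^{-3/2}-1\Big).$$

The right-hand side has order $\sqrt\varepsilon$, while $T(0)=0$. Hence $T$ is not differentiable at the origin. The subsequent redesign in [3], which has the form (10), leaves $x+T(x)$ unchanged on the disc.

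In contrast, (8) stops at $\psi_4$, which equals $(\delta z_1-\delta^2z_2^2/3,\ \delta z_2)$ near the origin. It yields $\phi(x)=(x_1+x_2^2/3,\ x_2)$.

### B. A Resonant System

Consider $\dot x_1=-x_1$, $\dot x_2=-2x_2+x_1^2$, and take $\chi$ even. Then $r_2=(0,\delta^2z_1^2)$. Near the origin, $S_2r_2=\big(0,\ \delta^2z_1^2(c-\ln|z_1|)\big)$ for a constant $c$. The iteration stops at $\psi_3$ and yields

$$\phi(x)=\big(x_1,\ x_2+x_1^2\ln|x_1|+c'x_1^2\big)$$

for a constant $c'$. This mapping is $C^1$ but not $C^2$.

## VII. Concluding Remarks

For $C^2$ contracting systems, a finite-dimensional $C^1$ Koopman mapping follows from a product rule estimate, a convolution estimate and the iteration (8). The same argument proves Hartman's $C^1$ theorem for sinks of $C^2$ vector fields. The results of [3] on infinite-dimensional liftings, limit cycles and stabilization are not treated here.

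## Appendix: Sets That Are Not Forward Invariant

This appendix is not used above. It covers the reading of [3, Thm. 2] in which only the inequality (2) is assumed.

**Proposition 3.** For the system (1), suppose that a positive definite $C^1$ metric satisfies (2) on a compact set $\mathcal K$. Then there is a Koopman mapping on $\mathcal K$.

*Proof.* The bound (3) holds as long as the trajectory stays in $\mathcal K$. So Step 1 of Theorem 2 applies to trajectories that never leave $\mathcal K$.

It suffices to find, for each $x\in\mathcal K$ and each unit vector $v$, a $C^1$ map near $\mathcal K$ that satisfies **C2** on $\mathcal K$ and whose derivative at $x$ does not annihilate $v$. By compactness, a stack of finitely many such maps then satisfies **C1**.

*Case 1: $f(x)=0$.* Take the basin $\Omega$ of $x$ and the map $\phi$ from Step 2. Let $W\ge0$ be smooth, with zero set equal to the union of $\mathcal K$ and a closed ball about $x$ inside $\Omega$. Put

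$$J(y):=\int_0^\infty W(X(y,t))\,dt\in[0,\infty].$$

This function is lower semicontinuous and vanishes near $x$. On $\Omega$ the integral is locally over a fixed finite interval, so $J$ is $C^1$ there, with $DJ\,f=-W$.

A trajectory from $\mathcal K\cap\partial\Omega$ never enters $\Omega$. It must leave $\mathcal K$, since otherwise it would lie in another open basin, disjoint from $\Omega$. Thus $J>0$ on the compact set $\mathcal K\cap\partial\Omega$, and so $J>\eta$ there for some $\eta>0$.

Choose a smooth $\kappa$ with $\kappa(0)=1$ and $\kappa=0$ on $[\eta,\infty)$. The map $\kappa(J)\phi$, extended by zero outside $\Omega$, is $C^1$ near $\mathcal K$. It satisfies **C2** on $\mathcal K$ and equals $\phi$ near $x$.

*Case 2: $f(x)\ne0$.* Let $\breve X$ be the flow of a compactly supported $C^2$ field that equals $f$ near $\mathcal K$, and let $\ell$ be a Lipschitz constant of that field. The backward trajectory of $x$ leaves $\mathcal K$. Otherwise (3) would give $|f(x)|\le ke^{-\rho s/2}\max_{\mathcal K}|f|$ for all $s\ge0$.

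Since $D\breve X$ is invertible, there is a smooth scalar function $r$, with compact support disjoint from $\mathcal K$, for which

$$w(s):=Dr(\breve X(x,-s))\,D\breve X(x,-s)\,v$$

is not identically zero on $s\ge0$. For $\mu>\ell$, the KKL integral

$$T_\mu(y):=\int_0^\infty e^{-\mu s}r(\breve X(y,-s))\,ds$$

is $C^1$ and satisfies $DT_\mu f=-\mu T_\mu$ on $\mathcal K$. As a function of $\mu$, the number $DT_\mu(x)v$ is the Laplace transform of $w$. It is therefore nonzero for some $\mu>\ell$. $\blacksquare$
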